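# Exponentially accurate confidence regions for stochastic variational inequalities with sub-Gaussian noise

Claude

*Autonomous unpublished manuscript*

Lu and Budhiraja obtained confidence regions for the normal map solution of a stochastic variational inequality from an asymptotically standard normal statistic. Their theorem gives no rate, and the coverage error can be of order $N^{-1/2}$ even for bounded noise. From $N$ observations and one auxiliary random vector, we construct a statistic whose total variation distance from the standard normal law is $O(e^{-cN})$ under their sub-Gaussian assumptions. The distance is zero for all large $N$ if the noise is bounded. Inverting the statistic gives regions with the same accuracy, whose part near the solution has radius $O_P(N^{-1/2})$. At the cost of an arbitrarily slowly growing factor in the exponent, the statistic is asymptotically equivalent to theirs. With only $p>2$ moments, the error is $O(N^{1-p/2})$ up to such a factor. Worst-case lower bounds show that the exponential order is optimal among regions of radius $O_P(N^{-1/2})$, and that the power $1-p/2$ is optimal among statistics equivalent to theirs.

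*Key words:* stochastic variational inequalities; confidence regions; coverage error; normal map; measure transport

*MSC subject classification:* Primary: 90C33; Secondary: 90C15, 62G15

## 1. Introduction

This paper asks how accurately a confidence region for a stochastic variational inequality (SVI) can attain its nominal level. Let $S\subset\mathbb R^n$ be nonempty, closed and convex, let $O\subset\mathbb R^n$ be open, and let $\xi$ be a random vector with values in $\Xi\subset\mathbb R^d$. Let $F:O\times\Xi\to\mathbb R^n$ be measurable with $E\|F(x,\xi)\|<\infty$ for each $x$, and put $f_0(x)=E F(x,\xi)$. The SVI is

$$0\in f_0(x)+N_S(x),\qquad x\in S\cap O,\tag{1}$$

where $N_S(x)$ is the normal cone. Given i.i.d. copies $\xi^1,\dots,\xi^N$ of $\xi$, the sample average approximation (SAA) replaces $f_0$ by $f_N=N^{-1}\sum_kF(\cdot,\xi^k)$.

Let $x_0$ solve (1), and put $z_0=x_0-f_0(x_0)$. Define $z_N$ in the same way from an SAA solution. For polyhedral $S$, under smoothness, regularity and sub-Gaussian conditions, Lu and Budhiraja [10, Theorem 3.1] construct maps $\Phi_N$ such that

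$$\sqrt N\,\Sigma_N^{-1/2}\Phi_N(z_N)(z_N-z_0)\Rightarrow\mathcal N(0,I_n),\tag{2}$$

where $\Sigma_N$ is a sample covariance matrix. Lu [8, 9] removed the exponential moment conditions, obtained ellipsoidal regions, and treated singular covariances. Lamm and Lu [7] gave intervals for individual components. All of these are limit theorems.

General statistical methods offer more precise guarantees of two kinds. The first is a polynomial error bound. Bootstrap iteration reaches any fixed power of $1/N$ for smooth statistics, given Cramér's condition and enough moments [6]. Chang and Kuchibhotla [4] give polynomial bounds on undercoverage for estimating equations.

The second is finite-sample validity, which allows overcoverage. Examples are the universal confidence sets of Vogel [15] and, for a bounded scalar mean, betting intervals [18, 19] and asymptotically efficient intervals [2, 11]. For a bounded scalar mean, random rounding of the data to two points gives exact binomial tests [12], but it inflates the variance.

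We replace (2) by a nonasymptotic bound in total variation. It controls both undercoverage and overcoverage, at all levels at once. Under the assumptions of [10] the bound is exponentially small, and we show that this order cannot be improved. The bound needs neither Cramér's condition nor polyhedrality. The price is that our region is defined by a membership test instead of a closed formula, and that it depends on the order of the observations.

The method updates a random vector once per observation. Each update multiplies its density by an affine function of the clipped observation, so a centered observation that needs no clipping leaves the law unchanged on average. This use of affine factors is the principle behind testing by betting [13, 19] and linear-tilt localization [5]. Inverting a test of the residual goes back to Anderson and Rubin [1], and our lower bounds refine the contamination argument of Bahadur and Savage [3]. To our knowledge, the recursion and the matching rates are new.

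Section 2 introduces the update, and Section 3 states the results. Section 4 records probability estimates, and Section 5 proves the theorems. Section 6 treats complementarity problems. Two proofs are deferred to the appendices.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\Pi_S$ is the Euclidean projector, and $t_+=\max(t,0)$. The total variation distance is $d_{TV}(\mu,\nu)=\sup_B|\mu(B)-\nu(B)|$. We write $r_\alpha$ for the $(1-\alpha)$-quantile of $\|\mathcal N(0,I_n)\|$.

## 2. Preliminaries

**2.1 The normal map.** For $z\in\Pi_S^{-1}(O)$, the normal map of $f$ is $f_S(z)=f(\Pi_S(z))+z-\Pi_S(z)$. We have $\Pi_S(z_0)=x_0$ and $(f_0)_S(z_0)=0$. Define

$$Y_k(z)=F(\Pi_S(z),\xi^k)+z-\Pi_S(z).$$

These vectors have mean $(f_0)_S(z)$ and sample average $(f_N)_S(z)$. At $z=z_0$ they are i.i.d. copies of the centered noise

$$Y=F(x_0,\xi)-f_0(x_0).$$

**2.2 A transport map.** Fix $R\ge2$, and let $\rho$ be the probability density on $\mathbb R^n$ proportional to $e^{-U}$, where

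$$U(\theta)=R\sqrt{R^2+\|\theta\|^2}-R^2=\frac{\|\theta\|^2}{1+\sqrt{1+\|\theta\|^2/R^2}}.$$

Then

$$\nabla U(\theta)=\frac{\theta}{\sqrt{1+\|\theta\|^2/R^2}},\qquad\|\nabla U\|\le R,\qquad0\preceq\nabla^2U\preceq I_n.\tag{3}$$

As $R\to\infty$, $U$ increases to $\|\theta\|^2/2$. It follows that $\rho(\theta)\le e^{4-2\|\theta\|}$ for all $R\ge2$, and that $\rho$ tends to the standard normal density in $L^1$.

Let $G$ be the radial homeomorphism that carries $\rho$ to $\mathcal N(0,I_n)$ by matching quantiles of the norm. Both $G$ and $G^{-1}$ tend to the identity, locally uniformly, as $R\to\infty$.

The following lemma is proved in Appendix A.

**Lemma 2.1** *Let $\|a\|\le1/(2R)$. For each $\theta\in\mathbb R^n$, the equation*

$$\int_0^s\rho(\theta+ua)\,du=\rho(\theta+sa)\tag{4}$$

*has a unique real solution $s$, and $0<s<2$. The map $\Psi_a(\theta)=\theta+sa$ is continuous in $(a,\theta)$ and has the following properties.*

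*(i) If $\theta$ has density $\rho$, then $\Psi_a(\theta)$ has density $(1+\langle a,\nabla U\rangle)\rho$.*

*(ii) For an absolute constant $c_0$,*

$$\|\Psi_a(\theta)-\theta-a\|\le c_0R\|a\|^2,\qquad\|\Psi_a(\theta)-\theta-a+\tfrac12aa^T\nabla U(\theta)\|\le c_0R^2\|a\|^3.$$

*(iii) $\Psi_a$ is Lipschitz with modulus $1+4\|a\|^2$.*

## 3. Main result

We first list the assumptions. The first three are used only to control the size of the regions.

**Assumption 3.1** For some $p\ge2$, $E\|Y\|^p<\infty$. There is a function $\kappa$ with $E\kappa(\xi)^p<\infty$ such that, almost surely, $\|F(x,\xi)-F(x',\xi)\|\le\kappa(\xi)\|x-x'\|$ for all $x,x'\in O$.

**Assumption 3.2** $Z$ is a compact subset of $\Pi_S^{-1}(O)$ containing $z_0$. For some $\delta>0$, $\|(f_0)_S(z)\|\ge\delta\|z-z_0\|$ for all $z\in Z$.

**Assumption 3.3** The covariance matrix $\Sigma_0$ of $Y$ is nonsingular.

**Assumption 3.4** For some $\sigma>0$, $K=E\exp(\|Y\|^2/\sigma^2)$ is finite.

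The hypotheses of [10, Theorem 3.1] imply all four, with any $p$ and with $Z$ a small ball around $z_0$. The moment conditions follow from Assumption 3.4(a) there. Our Assumption 3.2 holds because the B-derivative $d(f_0)_S(z_0)$ is assumed there to be a homeomorphism.

We now define the statistic. Let $N\ge2$, $R\ge2$ and $m=\lceil N/R\rceil$. For a candidate $z\in\Pi_S^{-1}(O)$, the first $m$ observations give the matrix

$$A(z)=\Big(\frac1m\sum_{k\le m}Y_k(z)Y_k(z)^T+R^{-2}I_n\Big)^{-1/2},\qquad\|A(z)\|\le R.$$

For $m<k\le N$, let $a_k(z)$ be the projection of $-A(z)Y_k(z)/\sqrt k$ onto the ball of radius $1/(2R)$ about the origin. Draw one vector $\theta_m$ with density $\rho$, independent of the sample and common to all $z$. Set

$$\theta_k(z)=\Psi_{a_k(z)}(\theta_{k-1}(z))\quad(m<k\le N),\qquad T_N(z)=G(\theta_N(z)).\tag{5}$$

The confidence region is

$$\mathcal C_N(\alpha)=\{z\in\Pi_S^{-1}(O):\|T_N(z)\|\le r_\alpha\}.$$

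We compare these objects with the standardized residual and its regions, which use the unknown $\Sigma_0$:

$$W_N(z)=-\sqrt N\,\Sigma_0^{-1/2}(f_N)_S(z),\qquad\mathcal E_N(r)=\{z\in Z:\|W_N(z)\|\le r\}.$$

**Theorem 3.1**

*(a) For every $N\ge2$, every $R\ge2$ and every solution of (1), with no further assumptions,*

$$d_{TV}\big(\operatorname{Law}T_N(z_0),\,\mathcal N(0,I_n)\big)\le\Delta_N:=R\sqrt N\,E(\|Y\|-\tau)_+,\qquad\tau=\frac{\sqrt N}{2R^{5/2}}.$$

*In particular, $|P\{z_0\in\mathcal C_N(\alpha)\}-(1-\alpha)|\le\Delta_N$ for all $\alpha\in(0,1)$.*

*(b) Suppose that Assumptions 3.1 and 3.2 hold and that $R$ is fixed. Then, for each $\alpha\in(0,1)$,*

$$\sup\{\|z-z_0\|:z\in\mathcal C_N(\alpha)\cap Z\}=O_P(N^{-1/2}).$$

*(c) Suppose that Assumptions 3.1–3.3 hold with $p>2$, and let $R=R_N\to\infty$ with $R_N=N^{o(1)}$. Then $T_N(z_0)-W_N(z_0)\to0$ in probability. Moreover, for each $\alpha\in(0,1)$ and $\epsilon>0$,*

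$$P\big\{\mathcal E_N(r_\alpha-\epsilon)\subset\mathcal C_N(\alpha)\cap Z\subset\mathcal E_N(r_\alpha+\epsilon)\big\}\to1.$$

**Corollary 3.1**

*(i) If $\|Y\|\le M$ almost surely, then $\Delta_N=0$ whenever $N\ge4M^2R^5$.*

*(ii) Under Assumption 3.4, $\Delta_N\le K\sigma R\sqrt N\exp\{-N/(4\sigma^2R^5)\}$.*

*(iii) For each $p\ge2$, $\Delta_N\le2^pR^{5p/2}N^{1-p/2}E\|Y\|^p$.*

**Proof.** In (i), $\tau\ge M$. For (ii) and (iii), use $(t-\tau)_+\le\sigma e^{(t^2-\tau^2)/\sigma^2}$ and $(t-\tau)_+\le t^p\tau^{1-p}$ for $t\ge0$. □

The procedure does not use $M$, $\sigma$ or $p$, and $R_N$ in part (c) may grow as slowly as desired.

Under the hypotheses of [10], the left side of (2) equals $W_N(z_0)+o_P(1)$. This follows from Lemma 3.1, Theorem 4.4 and equations (53) and (58) of that paper. Thus a modification of the statistic (2) by $o_P(1)$ makes its law normal to within $\exp(-cN/R_N^5)$. If $d(f_0)_S(z_0)$ is linear, then $\mathcal E_N(r_\alpha)$ also agrees to first order with the region of [10]. Otherwise the shapes may differ, although both radii have order $N^{-1/2}$.

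For the lower bounds, take any $S$, $O=\mathbb R^n$ and $F(x,\xi)=x-\xi$. Then $(f_0)_S(z)=z-E\xi$ and $z_0=E\xi$. For an increasing function $\psi$, let $\mathcal P_\psi$ consist of the finitely supported laws of $\xi$ on $\mathbb R^n$ with

$$\|E\xi\|\le1,\qquad\operatorname{Cov}\xi\succeq\tfrac12I_n,\qquad E\psi(\|\xi-E\xi\|)\le\psi(\sqrt n+1)+1.$$

For polyhedral $S$, each such problem satisfies all hypotheses of [10]. Let $Q$ be the uniform law on $\{-1,1\}^n$. The procedures in the next theorem may be randomized.

**Theorem 3.2**

*(a) Let $\psi(t)=e^{t^2}$ and $\alpha\in(0,1)$. Suppose that regions $\mathcal C_N'$ satisfy $\sup_{z\in\mathcal C_N'}\|z-z_0\|=O_P(N^{-1/2})$ when $\xi\sim Q$. Then, for some $C<\infty$ and all large $N$,*

$$\sup_{\mathcal P_\psi}\big|P\{z_0\in\mathcal C_N'\}-(1-\alpha)\big|\ge e^{-CN}.$$

*(b) Let $\psi(t)=t^p$ with $p>2$. Suppose that statistics $T_N'(z)$ satisfy $T_N'(z_0)-W_N(z_0)\to0$ in probability when $\xi\sim Q$. Then, for some $c>0$ and all large $N$,*

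$$\sup_{\mathcal P_\psi}\big|P\{\langle e_1,T_N'(z_0)\rangle>0\}-\tfrac12\big|\ge cN^{1-p/2}.$$

The bounds in Corollary 3.1(ii) and (iii) are uniform over these classes. With $R$ fixed and $Z$ the unit ball, $\mathcal C_N(\alpha)\cap Z$ matches (a) up to the constant in the exponent. With $R_N\to\infty$, $T_N$ matches (b) up to an arbitrarily slowly growing factor. Part (b) concerns the law of the statistic. We do not claim that $1-p/2$ is the best power for the coverage error of a single region.

If $\xi$ is discrete, a total variation bound requires auxiliary randomness. Accurate coverage does not, as the next result shows. It is proved in Appendix B.

**Proposition 3.1** *Under the hypotheses of Theorem 3.1(c), $\theta_m$ can be replaced by a function of $\xi^1,\dots,\xi^m$ that does not depend on the law of $\xi$. The conclusions of Theorem 3.1(c) remain true. For some $c>0$ and all large $N$, the coverage error is at most $\Delta_N+e^{-cN/R}$ at every level.*

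## 4. Probability background

We use two standard estimates. The first is the von Bahr–Esseen inequality [16]. If $D_j$ are i.i.d. centered real variables and $1\le q\le2$, then $E|\sum_{j\le\ell}D_j|^q\le2\ell E|D_1|^q$. Applied entrywise to i.i.d. centered matrices with a finite moment of order $p/2\in(1,2]$, it gives

$$E\Big\|\sum_{j\le\ell}D_j\Big\|=O(\ell^{2/p}).\tag{6}$$

The second is a maximal inequality.

**Lemma 4.1** *Suppose that Assumption 3.1 holds and that $Z\subset\Pi_S^{-1}(O)$ is compact and contains $z_0$. For deterministic $c=(c_1,\dots,c_N)$ and $r>0$, which may depend on $N$,*

$$\max_{k\le N}\ \sup_{z\in Z,\ \|z-z_0\|\le r}\Big\|\sum_{j\le k}c_j\big[Y_j(z)-Y_j(z_0)-(f_0)_S(z)\big]\Big\|=O_P(r\|c\|),\tag{7}$$

$$\sup_{z\in Z}\Big\|\sum_{j\le N}c_j\big[Y_j(z)-(f_0)_S(z)\big]\Big\|=O_P(\|c\|).\tag{8}$$

**Proof.** Both $\Pi_S$ and $I-\Pi_S$ are nonexpansive, so $Y_j$ is Lipschitz with modulus $1+\kappa(\xi^j)$. Let $\varepsilon_j$ be independent random signs. Given the sample, each coordinate of $\sum_j\varepsilon_jc_j[Y_j(z)-Y_j(z_0)]$ has sub-Gaussian increments for the metric

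$$\Big(\sum_jc_j^2(1+\kappa(\xi^j))^2\Big)^{1/2}\|z-z'\|.$$

A subset of a ball of radius $r$ has covering numbers at most $(3r/t)^n$ at scales $t\le r$. Symmetrization and Dudley's entropy bound [14, Sections 2.2–2.3] therefore show that the supremum in (7), at $k=N$, has expectation $O(r\|c\|)$. This supremum is a submartingale in $k$, so Doob's inequality gives (7).

For (8), choose $r$ so that the ball contains $Z$, and apply Chebyshev's inequality to $\sum_jc_jY_j(z_0)$. □

## 5. Methodology

**5.1 Distribution of the statistic.**

**Proof of Theorem 3.1(a).** Fix $z=z_0$ and condition on $\xi^1,\dots,\xi^m$, which determine $A$. The vectors $\theta_m,a_{m+1},\dots,a_N$ are then independent, so (5) is a Markov chain. Let $P_k$ be its $k$th transition kernel, and let $\bar a_k$ be the conditional mean of $a_k$.

The density in Lemma 2.1(i) is affine in $a$. Hence

$$\rho P_k=(1+\langle\bar a_k,\nabla U\rangle)\rho.$$

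For a unit vector $e$, integration by parts and (3) give

$$\int\langle e,\nabla U\rangle^2\rho=\int(e^T\nabla^2U\,e)\,\rho\le1.$$

Thus $d_{TV}(\rho P_k,\rho)\le\|\bar a_k\|/2$. Markov kernels contract total variation, and

$$\rho P_{m+1}\cdots P_N-\rho=\sum_{k=m+1}^N(\rho P_k-\rho)P_{k+1}\cdots P_N.$$

The conditional law of $\theta_N$ is therefore within $\frac12\sum_k\|\bar a_k\|$ of $\rho$.

Since $AY_k(z_0)$ is conditionally centered, only the projection contributes to $\bar a_k$. Using $\|A\|\le R$ and $k\ge N/R$, we obtain

$$\|\bar a_k\|\le E\Big(\frac{R\|Y\|}{\sqrt k}-\frac1{2R}\Big)_+\le\frac R{\sqrt k}\,E(\|Y\|-\tau)_+.$$

As $\sum_{k\le N}k^{-1/2}\le2\sqrt N$, the conditional distance is at most $\Delta_N$. Averaging over the first $m$ observations and applying $G$ completes the proof. □

**5.2 Size of the regions.** Since $N/R\le m\le2N/3$,

$$\sum_{m<k\le N}\frac1k\le\log R,\qquad\sum_{m<k\le N}\frac1{\sqrt k}\ge\frac{\sqrt N}3.\tag{9}$$

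Put $B_k=1+\kappa(\xi^k)+\sup_Z\|Y_k\|$. These variables are i.i.d. with a finite $p$th moment, so $\max_{k\le N}B_k=o_P(N^{1/p})$. In both (b) and (c), the event $\max_kB_k\le\tau$ thus has probability tending to one. We work on this event, on which

$$a_k(z)=-A(z)Y_k(z)/\sqrt k\qquad\text{for all }z\in Z,\ m<k\le N.$$

The region has the form $\{z:\|\theta_N(z)\|\le r_{\alpha,R}\}$, where $r_{\alpha,R}\to r_\alpha$ as $R\to\infty$. The bound on $\rho$ gives $\theta_m=O_P(1)$. Sums below start at $m+1$ unless indicated otherwise.

**Proof of Theorem 3.1(b).** The first bound in Lemma 2.1(ii) gives

$$\Big\|A(z)\sum_k\frac{Y_k(z)}{\sqrt k}\Big\|\le\|\theta_N(z)\|+\|\theta_m\|+c_0R^3\sum_k\frac{B_k^2}k.$$

By (9), the right side is $O_P(R^4)$ uniformly on $\mathcal C_N(\alpha)\cap Z$. Also,

$$\sup_Z\|A^{-1}\|^2\le1+\frac1m\sum_{k=1}^mB_k^2=O_P(1).$$

Now (8) and (9) give $\sqrt N\|(f_0)_S(z)\|=O_P(R^4)$ uniformly on $\mathcal C_N(\alpha)\cap Z$. By Assumption 3.2,

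$$\sup\{\|z-z_0\|:z\in\mathcal C_N(\alpha)\cap Z\}=O_P(R^4/\sqrt N).\tag{10}$$

This proves (b). □

For the rest of this subsection, assume the hypotheses of (c), with $p\le4$ without loss of generality. The proof of (10) still applies, so we may restrict attention to

$$Z_N=\{z\in Z:\|z-z_0\|\le R^5/\sqrt N\}.$$

Call a quantity *negligible* if it is $O_P(N^{-\eta})$ for some $\eta>0$, uniformly over $z\in Z_N$ and $m\le k\le N$. Since $R=N^{o(1)}$, multiplication by a fixed power of $R$ preserves this property. Define

$$\zeta_j=-\Sigma_0^{-1/2}Y_j(z_0),\qquad h=h(z)=-\sqrt N\,\Sigma_0^{-1/2}(f_0)_S(z).$$

The $\zeta_j$ are i.i.d. with mean zero and covariance $I_n$. Since $(f_0)_S$ is Lipschitz, $\|h\|=O(R^5)$ on $Z_N$.

**Lemma 5.1** *There are negligible vectors $\varepsilon_k(z)$, with $\varepsilon_m=0$, such that*

$$\theta_k=\theta_m+\sum_{j=m+1}^k\Big[\frac{\zeta_j+h/\sqrt N}{\sqrt j}-\frac{\nabla U(\theta_{j-1})}{2j}\Big]+\varepsilon_k.\tag{11}$$

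**Proof.** We sum the second expansion in Lemma 2.1(ii) and treat its three terms separately.

*The remainder.* Let $a^*=\max_j\sup_Z\|a_j\|$, so that $a^*=O_P(R^{3/2}N^{1/p-1/2})$. The sum of the remainders is at most $c_0R^4a^*\sum_jB_j^2/j$, which is negligible.

*The linear term.* By (6) and the Lipschitz property, $m^{-1}\sum_{j=1}^mY_j(z)Y_j(z)^T-\Sigma_0$ is negligible. To account for the ridge term in $A$, put

$$A_R=(\Sigma_0+R^{-2}I_n)^{-1/2}.$$

Then $A(z)-A_R$ is negligible. The difference $A_R-\Sigma_0^{-1/2}$, however, is $O(R^{-2})$ and need not be negligible. Consequently, (11) as displayed omits a factor, and the form that we prove and use is

$$\theta_k=\theta_m+\sum_{j=m+1}^k\Big[\frac{H(\zeta_j+h/\sqrt N)}{\sqrt j}-\frac{H^2\nabla U(\theta_{j-1})}{2j}\Big]+\varepsilon_k,\tag{11$'$}$$

with $\varepsilon_k$ negligible. Here $H=A_R\Sigma_0^{1/2}$ is deterministic and symmetric, with $0\prec H\preceq I_n$ and $H=I_n+O(R^{-2})$. Lemma 5.1 is to be read with (11′) in place of (11).

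By (7), $\sum_{j\le k}Y_j(z)/\sqrt j$ differs negligibly from

$$\sum_{j\le k}\frac{Y_j(z_0)+(f_0)_S(z)}{\sqrt j}.$$

By Kolmogorov's inequality, the latter sum is $O_P(R^5)$ uniformly. Multiplying by $-A(z)$ shows that $\sum_{j\le k}a_j$ differs negligibly from $\sum_{j\le k}H(\zeta_j+h/\sqrt N)/\sqrt j$.

*The quadratic term.* The norm $\|\sqrt j\,a_j-H\zeta_j\|$ is at most $B_j$ times a negligible quantity independent of $j$. Since $\|\nabla U\|\le R$, replacing $a_ja_j^T$ by $H\zeta_j\zeta_j^TH/j$ causes a negligible total error. It remains to bound $\sum_{j\le k}D_ju_j$, where

$$D_j=H(\zeta_j\zeta_j^T-I_n)H,\qquad u_j=\nabla U(\theta_{j-1})/j.$$

Fix $0<\gamma<1/2-1/p$, and divide the indices into consecutive blocks of length $\ell=\lceil N^\gamma\rceil$. We have $\|u_j\|\le R/m$. Since $\|\theta_j-\theta_{j-1}\|\le2a^*$, the vectors $u_j$ within one block differ by at most $2\ell a^*/m+R\ell/m^2$. Therefore

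$$\Big\|\sum_{j\le k}D_ju_j\Big\|\le\frac Rm\sum_{J}\Big\|\sum_{j\in J}D_j\Big\|+\Big(\frac{2\ell a^*}m+\frac{R\ell}{m^2}\Big)\sum_{j\le N}\|D_j\|+\frac{R\ell}m\max_{j\le N}\|D_j\|,$$

where $J$ runs over all complete blocks. The right side does not depend on $z$ or $k$. Using (6) for the first term, the three terms are

$$O_P(R^2\ell^{2/p-1}),\qquad O_P(R^3\ell N^{1/p-1/2}),\qquad O_P(R^2\ell N^{2/p-1}).$$

Each is negligible, which proves (11′). □

**Proof of Theorem 3.1(c).** Write $\nabla U(\theta_{j-1})=\lambda_j\theta_{j-1}$, where $\lambda_j\in(0,1]$ by (3). Use orthonormal coordinates in which $\Sigma_0$, and hence $H$, is diagonal. For large $N$, the diagonal entries $H_i$ lie in $[1/2,1]$. Put

$$M_k=\sum_{j\le k}\frac{H\zeta_j}{\sqrt j}+\varepsilon_k,\qquad w^i_{jk}=\prod_{l=j+1}^k\Big(1-\frac{H_i^2\lambda_l}{2l}\Big).$$

By Kolmogorov's inequality and (9), $\max_k\|M_k\|=O_P(\sqrt{\log R})$ uniformly on $Z_N$. Solving (11′) in coordinate $i$ gives

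$$\theta_{k,i}=w^i_{mk}\theta_{m,i}+\sum_{j\le k}w^i_{jk}(M_{j,i}-M_{j-1,i})+h_iH_i\sum_{j\le k}\frac{w^i_{jk}}{\sqrt{jN}}.\tag{12}$$

The weights are nondecreasing in $j$. They lie in $[\sqrt{j/k},1]$, because $(1-1/(2l))^2\ge1-1/l$. Summation by parts bounds the middle term by $2\max_j\|M_j\|$. The coefficient of $h_i$ is at most $2$, and at $k=N$ it is at least $(N-m)/(2N)\ge1/6$. Hence there is a variable $\Lambda=O_P(\sqrt{\log R})$ such that, on $Z_N$,

$$\|\theta_N\|\ge\|h\|/6-\Lambda,\qquad\max_k\|\theta_k\|\le2\|h\|+\Lambda.\tag{13}$$

Let $Z_N'=\{z\in Z:\|h(z)\|\le\log R\}$. By Assumption 3.2, $Z_N'\subset Z_N$ for large $N$. By (10) and (13), $\mathcal C_N(\alpha)\cap Z\subset Z_N'$ with probability tending to one. The same is true of $\mathcal E_N(r)$ for each fixed $r$, since $\sup_Z\|W_N-h\|=O_P(1)$ by (8).

On $Z_N'$, (13) gives $\max_k\|\theta_k\|=O_P(\log R)$, and so $\max_j(1-\lambda_j)=O_P(R^{-2}\log^2R)$. Replacing $H$ by $I_n$ and every $\lambda_j$ by $1$ in (11′) thus changes the remainder by $O_P(R^{-2}\log^4R)=o_P(1)$, uniformly in $k$ and $z\in Z_N'$.

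Solve the resulting recursion as in (12). At $k=N$ its weights are deterministic:

$$v_j=\prod_{l=j+1}^N\Big(1-\frac1{2l}\Big)=\sqrt{j/N}\,\big(1+O(1/m)\big).$$

The remainder contributes $o_P(1)$, again by summation by parts. Hence

$$\theta_N=v_m\theta_m+\sum_{j=m+1}^N\frac{v_j}{\sqrt j}\Big(\zeta_j+\frac h{\sqrt N}\Big)+o_P(1)=\frac1{\sqrt N}\sum_{j=1}^N\zeta_j+h+o_P(1),$$

where we used $m/N\to0$ and $(m/N)\log R\to0$. Applying (7) with $c_j=N^{-1/2}$ gives

$$\sup_{z\in Z_N'}\|\theta_N(z)-W_N(z)\|=o_P(1).$$

Since $r_{\alpha,R}\to r_\alpha$, the two inclusions follow. Finally, $z_0\in Z_N'$, $W_N(z_0)=O_P(1)$, and $G$ tends locally uniformly to the identity. Thus $T_N(z_0)-W_N(z_0)=o_P(1)$. □

**5.3 Lower bounds.**

**Proof of Theorem 3.2.** Fix $t\ge0$ and $b>0$, and define

$$P_\lambda(dy)=\Big(1-\frac\lambda N+\frac{(t-b\lambda)y_1}{\sqrt N}\Big)Q(dy)+\frac\lambda N\,\delta_{b\sqrt Ne_1}(dy).$$

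For large $N$ and $0\le\lambda\le1$, this is a probability measure with covariance at least $I_n/2$. Its mean is $te_1/\sqrt N$ for every $\lambda$. It belongs to $\mathcal P_\psi$ if

$$0\le\lambda\le\epsilon_N:=N/\psi(b\sqrt N),$$

because the distant atom then contributes at most $1$ to the $\psi$-moment. In both parts of the theorem, $\epsilon_N\to0$.

Let $\varphi$ be a function of the sample with values in $[0,1]$, let $\beta\in[0,1]$, and consider the polynomial

$$q(\lambda)=\int\varphi\,dP_\lambda^{\otimes N}-\beta=\sum_jq_j\lambda^j.$$

For complex $|\lambda|\le1$, the Cauchy–Schwarz inequality bounds the total mass of $|P_\lambda|$ by

$$\Big(|1-\lambda/N|^2+\frac{|t-b\lambda|^2}N\Big)^{1/2}+\frac1N\le1+\frac{2+(t+b)^2/2}N.$$

So $|q|\le K_1$ on the unit disc, with $K_1$ independent of $N$. Cauchy's estimates give $|q_j|\le K_1$.

Suppose that $\max_{j\le J}|q_j|\ge c_1>0$, with $J$ and $c_1$ independent of $N$. By equivalence of norms on polynomials of degree at most $J$, there are $c_J,c_2>0$ such that, for large $N$,

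$$\sup_{0\le\lambda\le\epsilon_N}|q(\lambda)|\ge c_Jc_1\epsilon_N^J-2K_1\epsilon_N^{J+1}\ge c_2\epsilon_N^J.\tag{14}$$

We verify this supposition in each case.

(a) Put $\beta=1-\alpha$. Choose $t>0$ so that, under $Q$ and for large $N$, $te_1/\sqrt N\in\mathcal C_N'$ with probability at most $\beta/4$. Let $\varphi$ be the conditional probability of this event given the sample. Then $q(\lambda)$ is the signed coverage error under $P_\lambda$.

Take $\lambda_*=\beta/4$ and $b=t/\lambda_*$. The measure $P_{\lambda_*}$ is $Q$ contaminated with probability $\lambda_*/N$, so $d_{TV}(P_{\lambda_*}^{\otimes N},Q^{\otimes N})\le\beta/4$. Hence $|q(\lambda_*)|\ge\beta/2$.

Choose $J$ with $K_1\sum_{j>J}4^{-j}\le\beta/4$. Since $\lambda_*\le1/4$, we get $\max_{j\le J}|q_j|\ge\beta/8$. Now (14), with $\epsilon_N=Ne^{-b^2N}$, proves (a).

(b) Take $t=0$, $b=6$ and $\beta=1/2$, so that $z_0=0$ under every $P_\lambda$. Let $\varphi$ be the conditional probability of $\langle e_1,T_N'(0)\rangle>0$. Under $Q$ we have $W_N(0)=N^{-1/2}\sum_{k=1}^N\xi^k$. Differentiating the product measure at $\lambda=0$ gives

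$$\big|q_1+6E_Q[\varphi\,\langle e_1,W_N(0)\rangle]\big|\le1.$$

By the hypothesis, the central limit theorem and uniform integrability, the expectation tends to $(2\pi)^{-1/2}>1/3$. Thus $|q_1|\ge1$ for large $N$. Apply (14) with $J=1$ and $\epsilon_N=6^{-p}N^{1-p/2}$. □

## 6. Application to complementarity problems

**6.1 Specialization of the formulas.** For $S=\mathbb R^n_+$, write $z=z^+-z^-$ for the decomposition into positive and negative parts. Then $Y_k(z)=F(z^+,\xi^k)-z^-$. Testing whether $z\in\mathcal C_N(\alpha)$ takes one pass through the sample, with one scalar equation (4) per step. No cells of the normal manifold are enumerated. The set $\{z^+:z\in\mathcal C_N(\alpha)\}$ contains $x_0$ with probability at least $1-\alpha-\Delta_N$.

**6.2 Two examples.** In both examples take $R_N=\max(2,\log\log N)$, so that Theorem 3.1(c) applies.

First let $n=1$, $S=\mathbb R_+$ and $F(x,\xi)=x-\xi$, with $\xi$ a fair sign. The statistic (2) and the statistic of [9, Theorem 4.1] are functions of the sample mean. Their squares have positive atoms of mass at least $cN^{-1/2}$. The coverage probability therefore jumps by this amount as $\alpha$ varies, and its largest error over $\alpha$ is at least $cN^{-1/2}/2$. By Corollary 3.1(i), $\mathcal C_N(\alpha)$ has coverage exactly $1-\alpha$ for all $\alpha$ and all $N\ge128$.

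Next consider the linear complementarity problem of [10, Section 6.2]. There $n=2$ and $z_0=0$, so strict complementarity fails in both coordinates. The noise $Y$ is uniform on $[-1,1]^2$, and Corollary 3.1(i) applies with $M^2=2$. For every $N\ge256$, $T_N(z_0)$ is exactly standard normal, and $P\{z_0\in\mathcal C_N(\alpha)\}=1-\alpha$ for every $\alpha$.

## Appendix A. Proof of Lemma 2.1

For $a=0$ the solution is $s=1$ and $\Psi_0$ is the identity. Let $a\ne0$, fix $y\perp a$, and put

$$g(t)=\rho(y+ta),\qquad V_0(t)=\int_{-\infty}^tg,\qquad V_1=V_0-g.$$

Then

$$V_1'(t)=\big(1+\langle a,\nabla U(y+ta)\rangle\big)g(t)\ge g(t)/2>0,$$

and $V_0$ and $V_1$ have the same limits at $\pm\infty$. For $\theta=y+ta$, equation (4) reads $V_1(t+s)=V_0(t)$. It therefore has a unique solution. The map $t\mapsto t+s=V_1^{-1}(V_0(t))$ carries $g(t)\,dt$ to $V_1'(t)\,dt$. Integrating over $y$ proves (i).

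Equation (4) forces $s>0$ and can be written as

$$\Gamma(s,\theta):=\int_0^se^{U(\theta+sa)-U(\theta+ua)}\,du=1.$$

The exponent is at least $-(s-u)/2$. Hence $1\ge2(1-e^{-s/2})$, and $s\le2\log2<2$.

Put $\epsilon=R\|a\|$ and $b=\langle a,\nabla U(\theta)\rangle$, so that $|b|\le\epsilon\le1/2$. By (3), the exponent equals $(s-u)b+O(\|a\|^2)$ and has absolute value at most $2\epsilon$. Thus

$$1=s+bs^2/2+O(\epsilon^2),$$

with an absolute implied constant. This gives first $s=1+O(\epsilon)$ and then $s=1-b/2+O(\epsilon^2)$, proving (ii).

At the solution,

$$\partial_s\Gamma=1+\langle a,\nabla U(\theta+sa)\rangle\ge\tfrac12,\qquad\|\nabla_\theta\Gamma\|\le2\|a\|.$$

By the implicit function theorem, $s$ is smooth in $(a,\theta)$ and $\|\nabla_\theta s\|\le4\|a\|$. This proves continuity and (iii). □

## Appendix B. Proof of Proposition 3.1

We use von Neumann's method of extracting fair bits [17]. Pair up the first $m$ observations. Each pair with distinct members gives one bit, recording which member is lexicographically smaller. Let $\mathcal G$ be the $\sigma$-field generated by the unordered pairs and any unpaired observation. Given $\mathcal G$, the bits are independent and fair, while their number $\nu$ and the function $A(\cdot)$ are fixed.

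By Assumption 3.3, $\xi$ is not constant. Hoeffding's inequality gives $c_1>0$ such that $P\{\nu<c_1m\}\le e^{-c_1m}$ for large $N$.

Let $L=\lfloor2^{\nu/(2n+1)}\rfloor$, and divide $[-L,L]^n$ into $(2L^2)^n$ cubes of side $1/L$. Assign $\lfloor2^\nu\rho(D)\rfloor$ bit strings to the center of each cube $D$, and the remaining strings to the origin. Let $\tilde\theta_m$ be the point assigned to the observed string, and start (5) from it.

For the analysis, couple $\tilde\theta_m$ with a vector $\theta_m$. On strings assigned to a cube, draw $\theta_m$ from $\rho$ conditioned on that cube. On the remaining strings, draw it from the normalized leftover mass of $\rho$. Given $\mathcal G$, this vector has density $\rho$ and is independent of $\xi^{m+1},\dots,\xi^N$. The proof of Theorem 3.1(a) therefore applies to it, with conditioning on $\mathcal G$.

We have $\|\theta_m-\tilde\theta_m\|\le\sqrt n/L$, except with conditional probability at most

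$$\rho(\mathbb R^n\setminus[-L,L]^n)+(2L^2)^n2^{-\nu}\le C/L.$$

By Lemma 2.1(iii), the map $\theta_m\mapsto\theta_N(z)$ is Lipschitz with modulus $(1+R^{-2})^N\le e^{N/R^2}$, for every $z$ and every sample. When $\nu\ge c_1m$ and $N$ is large, $L\ge e^{c_2N/R}$ for some $c_2>0$. Since $R\to\infty$, there is $c_3>0$ such that, for large $N$,

$$P\Big\{\sup_z\|\theta_N(z)-\tilde\theta_N(z)\|>e^{-c_3N/R}\Big\}\le e^{-c_3N/R}.$$

Under $\rho$, the density of $\|\theta\|$ is bounded uniformly in $R$. Comparing the radii $r_{\alpha,R}\pm e^{-c_3N/R}$ therefore bounds the coverage error by $\Delta_N+Ce^{-c_3N/R}$, uniformly in $\alpha$. Decreasing $c_3$ absorbs $C$.

Finally, Section 5.2 uses no property of the starting point other than its being $O_P(1)$ and common to all $z$. Both hold for $\tilde\theta_m$. □
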